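\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{Hitting times to one vertex determine a dense random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an Erd\H{o}s--R\'enyi graph, or a stochastic block model with two equal communities, on $n$ vertices and with fixed connectivity parameters in $(0,1)$. The average hitting times $\mathbb E[T_{w,v}]$ to a given vertex $v$ are known to cluster around at most four values. We show that the deviations from these values encode the whole graph: with high probability, the unordered list of the hitting times to $v$ determines the graph up to isomorphism, among all connected simple graphs. It suffices to know $\mathcal O(n\log n)$ digits of each hitting time, and order $n$ digits are needed. The graph is also determined, for all but $o(n)$ choices of $v$, whenever the edges are independent with probabilities bounded away from $0$ and $1$. The proof is arithmetic and goes through the sandpile group.
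\end{abstract}

\maketitle

\section{Introduction}
\subsection{The Erd\H{o}s--R\'enyi case}
Run simple random walk on a connected simple graph $G=(V,E)$ with $n$ vertices, and write $T_{w,v}$ for the number of steps it takes to reach $v$ from $w$, so that $T_{v,v}=0$. For the Erd\H{o}s--R\'enyi graph with a fixed edge probability $p$, Ottolini and Steinerberger \cite{OS} proved that with high probability
\begin{equation}\label{eq:OS}
\mathbb E[T_{w,v}]=\frac{2|E|}{\deg v}-1+\frac1p 1_{w\not\sim v}+o(1),\qquad w\neq v.
\end{equation}
Ottolini \cite{O} allowed $p$ to vanish slowly, and Granet, Joos and Schrodt \cite{GJS} improved both the range of $p$ and the error term. The main terms in \eqref{eq:OS} reveal the neighbors of $v$, but not the location of any other edge. We ask whether that information is lost, or only hidden in the error term: \emph{do the hitting times to a single vertex determine the graph?}

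Let $\mathcal H(G,v)$ be the list of the $n$ numbers $\mathbb E[T_{w,v}]$, $w\in V$, arranged in increasing order and without vertex labels. Our main result, Theorem \ref{thm:main}, has the following consequence.

\begin{corollary}\label{cor:er}
Fix $0<p<1$. Let $G$ be an Erd\H{o}s--R\'enyi graph with parameters $n$ and $p$, and let $v$ be a given vertex. With probability $1-\mathcal O_p(n^{-1/4}\log^3n)$, the graph $G$ is connected and has the following property. If a connected simple graph $G'$ and a vertex $v'$ satisfy $\mathcal H(G',v')=\mathcal H(G,v)$, then there is an isomorphism from $G'$ to $G$ sending $v'$ to $v$.
\end{corollary}

For $p=1/2$, this says that almost every graph is determined by its hitting times to one vertex. There are exceptions: the $4\times4$ rook's graph and the Shrikhande graph both have six hitting times equal to $15$ and nine equal to $18$. The statement also fails if $G'$ may carry real weights, since the data impose only $n-1$ linear conditions on order $n^2$ weights. A proof must therefore use integrality.

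\subsection{Stochastic block model}
Now split the $n$ vertices into two communities of size $n/2$. Join two vertices with probability $p$ if they are in the same community and with probability $q$ otherwise, independently over pairs. For fixed $p$ and $q$, Ottolini \cite{O} showed that $\mathbb E[T_{w,v}]-2|E|/\deg v$ is within $o(1)$ of one of four constants, according to whether $w\neq v$ is adjacent to $v$ and whether it shares its community. The histogram of the hitting times thus consists of a few narrow clusters. At a fine enough resolution, the same histogram identifies every edge.

\begin{corollary}\label{cor:sbm}
Fix $0<p,q<1$. Let $G$ be sampled from this stochastic block model, and let $v$ be a given vertex. With probability $1-\mathcal O_{p,q}(n^{-1/4}\log^3n)$, the graph $G$ is connected and the following hold.
\begin{enumerate}
\item For every $w\neq v$, the set of neighbors of $w$ is the only nonempty set $U\subset V\setminus\{w\}$ such that
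$$
\frac1{|U|}\sum_{u\in U}\mathbb E[T_{u,v}]=\mathbb E[T_{w,v}]-1.
$$
\item If $G'$ is a connected simple graph on $n$ vertices, and $\mathcal H(G',v')$ differs from $\mathcal H(G,v)$ by at most $n^{-n}$ in each entry, then there is an isomorphism from $G'$ to $G$ sending $v'$ to $v$.
\item For a constant $c=c(p,q)>0$, statement \textup{(2)} becomes false if $n^{-n}$ is replaced by $e^{-cn}$.
\end{enumerate}
\end{corollary}

Work on hitting times in random graphs has mostly shown how little they depend on the graph. Besides the papers above, see von Luxburg, Radl and Hein \cite{LRH} and, for the block model, L\"owe and Terveer \cite{LT}. The reconstruction results we know of need either much more data or a special structure. Wittmann, Schmidl, Bl\"ochl and Theis \cite{WSBT} recover a graph from the hitting times between all pairs of vertices. Hoskins, Musco, Musco and Tsourakakis \cite{HMMT} study recovery from a subset of the effective resistances, with an exact result for trees and experiments for other graphs. Corollary \ref{cor:er} can also be read as a counterpart, for hitting times, of the question of whether almost all graphs are determined by their spectrum \cite{DH}. See Xiang \cite{X} for a recent result on the generalized spectrum.

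Our proof uses the sandpile group of $G$. Nguyen and Wood \cite{NW} found the limiting probability that this group is cyclic for the Erd\H{o}s--R\'enyi graph with $p=1/2$. We need far cruder information about the group, but we need to know that a \emph{specified} element nearly generates it. For the difference of two vertices, the problem of generation was studied by Brandfonbrener et al.\ \cite{B}, who gave deterministic criteria and made conjectures for random graphs. The extent to which a graph is determined by its Laplacian lattice was studied by Manjunath \cite{M}.

\section{Main result}
\subsection{Set-up}
Let $G$ be a random simple graph on $V=\{1,\dots,n\}$ with adjacency matrix $A$. We use $\mathbf P,\mathbf E$ for the randomness of the graph, and $\mathbb P,\mathbb E$ for that of the walk.

\begin{assumption}\label{ass}
For a fixed $\eps\in(0,1/2]$, the variables $A_{uw}$, $u<w$, are independent and satisfy $\eps\le\mathbf P(A_{uw}=1)\le1-\eps$.
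\end{assumption}

Write $N(w)$ for the set of neighbors of $w$ and, when $G$ is connected, $h^v_w=\mathbb E[T_{w,v}]$. Conditioning on the first step gives
\begin{equation}\label{eq:step}
\sum_{u\in N(w)}(h^v_w-h^v_u)=\deg w,\qquad w\neq v.
\end{equation}
The left sides add up to zero over all $w\in V$, so for $w=v$ the left side is the integer $\deg v-2|E|$. We call $v$ \emph{rigid} if there are no other coincidences of this kind. That is, $G$ is connected, and for every $w\in V$ and $\sigma\in\{-1,0,1\}^{V\setminus\{w\}}$,
\begin{equation}\label{eq:rigid}
\sum_{u\neq w}\sigma_u(h^v_w-h^v_u)\in\Z\quad\Longrightarrow\quad\sigma\in\{0,\,1_{N(w)},\,-1_{N(w)}\}.
\end{equation}
For instance, the case $w=v$ implies that the $2^{n-1}$ subset sums of the hitting times $h^v_u$, $u\neq v$, are all distinct.

\subsection{Main result}
Most vertices are rigid, and one rigid vertex is enough to recover the graph.

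\begin{theorem}\label{thm:main}
Let $G$ satisfy Assumption \ref{ass}.
\begin{enumerate}
\item The expected number of vertices that are not rigid is $\mathcal O_\eps(n^{3/4}\log^3n)$.
\item Let $v$ be rigid. If $G'$ is a connected simple graph on $n$ vertices, and $\mathcal H(G',v')$ differs from $\mathcal H(G,v)$ by at most $n^{-n}$ in each entry, then there is an isomorphism from $G'$ to $G$ sending $v'$ to $v$.
\end{enumerate}
\end{theorem}

The proof has two halves. The vector $h^v$ corresponds to an element $b_v$ of the sandpile group, and a violation of \eqref{eq:rigid} produces an element, represented by a vector with small entries, whose order is at most the index of $\langle b_v\rangle$. We show that this index is at most $e^{n/\log n}$ for most $v$, and that such a vector must have order larger than $e^{n/\log n}$. The difficulty in the first half is that $b_v$ is a function of the graph, so it brings no independent randomness. We average over $v$ instead.

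The same ingredients apply to hitting probabilities or, equivalently, to a single measurement of the voltages in the network.

\begin{corollary}\label{cor:volt}
Let $G$ satisfy Assumption \ref{ass}, and let $a\neq a'$ be given vertices. With probability $1-\mathcal O_\eps(n^{-1/2}\log^4n)$, the graph $G$ is connected and has the following property. Every connected simple graph on $V$ that has the same probability of hitting $a$ before $a'$, from each starting point, agrees with $G$ except possibly at the pair $\{a,a'\}$.
\end{corollary}

We do not prove that \emph{every} vertex is rigid with high probability, and we do not treat sparse graphs. The rule in Corollary \ref{cor:sbm}(1) is a subset sum problem, and we know of no way to carry it out in polynomial time.

\section{Main ingredients}
Assumption \ref{ass} is in force throughout, $n$ is large, and the positive constants $c,C$ depend only on $\eps$. An event holds \emph{with overwhelming probability} if it fails with probability at most $e^{-c\log^2n}$. The letter $\ell$ always denotes a prime.

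\subsection{Hitting times and the sandpile group}
Let $L=\operatorname{diag}(\deg)-A$ be the Laplacian. For nonempty $S\subset V$, let $L_S$ be the principal submatrix of $L$ indexed by $S^c=V\setminus S$, and let $K_S=\Z^{S^c}/L_S\Z^{S^c}$. Hadamard's inequality gives $0\le\det L_S\le n^n$. In particular, a nonzero $\det L_S$ has at most $n^2$ prime factors. If $G$ is connected, then $\det L_S>0$.

Let $\Z^V_0$ be the group of integer vectors with zero sum, and let $\delta_u$ be the coordinate vectors. The sandpile group of a connected graph is
$$
K=\Z_0^V/L\Z^V.
$$
For any $u$, deleting the coordinate $u$ identifies $K$ with $K_{\{u\}}$. For $b\in\Z^V_0$, let $\ind(b)$ be the index in $K$ of the subgroup generated by $b$. By \eqref{eq:step},
\begin{equation}\label{eq:bv}
Lh^v=b_v,\qquad b_v:=(\deg w)_{w\in V}-2|E|\,\delta_v.
\end{equation}
The next lemma is a form of the standard duality of $K$.

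\begin{lemma}\label{lem:dual}
Let $G$ be connected, let $b,x\in\Z_0^V$, and let $Ly=b$. If $x\cdot y\in\Z$, then the order of $x$ in $K$ is at most $\ind(b)$.
\end{lemma}
\begin{proof}
After adding a constant to $y$, we may assume that $y_v=0$ for some $v$. The kernel of $L$ consists of the constants, so the order $m$ of $b$ in $K$ is the least common denominator of the entries of $y$. Since $Lz\cdot y=z\cdot b$, the map $x\mapsto x\cdot y$ defines a homomorphism $K\to\mathbb Q/\Z$. Its image is generated by the entries of $y$, and so has $m$ elements. Its kernel therefore has $|K|/m=\ind(b)$ elements.
\end{proof}

\subsection{Resampling and anticoncentration}
To resample edges without changing $L_S$, we use the neighbor reshuffling of Nguyen and Wood \cite{NW}. Suppose that $S$ contains disjoint pairs $(a_1,a_1'),\dots,(a_r,a_r')$, and set
$$
\xi_i=(A_{ua_i})_{u\in S^c},\qquad\xi_i'=(A_{ua_i'})_{u\in S^c},\qquad F_i=\{u\in S^c:\xi_i(u)+\xi_i'(u)=1\}.
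$$
Let $\mathcal F$ be the $\sigma$-field generated by the sums $\xi_i+\xi_i'$ and by all the edge indicators that are not coordinates of these $2r$ vectors.

\begin{lemma}\label{lem:pair}
The matrix $L_S$ is $\mathcal F$-measurable. The events $\{u\in F_i\}$ are independent, and each has probability at least $\eps$. Given $\mathcal F$, all the coordinates of $\xi_1,\dots,\xi_r$ are independent, and for $u\in F_i$ the variable $\xi_i(u)$ is Bernoulli with parameter in $[\eps^2,1-\eps^2]$.
\end{lemma}
\begin{proof}
The edges between $S^c$ and the pairs enter $L_S$ only on the diagonal, through the sums $\xi_i+\xi_i'$. If $\xi_i(u)$ and $\xi_i'(u)$ have parameters $\theta$ and $\theta'$, then $\mathbf P(u\in F_i)=\theta(1-\theta')+(1-\theta)\theta'\ge\eps$, and each of the two terms is at least $\eps^2$. Different pairs $(u,i)$ involve different edges, which gives the independence.
\end{proof}

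We combine this with the classical Fourier--H\"older bound, as used for example by Hal\'asz \cite{H}.

\begin{lemma}\label{lem:holder}
Let $r$ be even, and let $X_1,\dots,X_r$ be independent random elements of a finite abelian group. Let $Y_i$ and $Y_i'$ be independent, each a sum of $r/2$ independent copies of $X_i$. Then, for every group element $g$,
$$
\mathbf P(X_1+\dots+X_r=g)\le\max_i\mathbf P(Y_i=Y_i').
$$
\end{lemma}
\begin{proof}
Let $\varphi_i$ be the characteristic function of $X_i$. By Fourier inversion, the left side is at most the average of $\prod_i|\varphi_i|$ over all characters. By H\"older's inequality, this is at most the largest of the averages of $|\varphi_i|^r$. The average of $|\varphi_i|^r$ equals $\mathbf P(Y_i=Y_i')$.
\end{proof}

We will also use that a variable $Y\sim\mathrm{Bin}(r/2,\theta)$ with $\theta\in[\eps^2,1-\eps^2]$ satisfies, for all integers $k$ and $Q\ge1$,
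\begin{equation}\label{eq:bin}
\mathbf P(Y=k)\le\frac C{\sqrt r},\qquad\mathbf P(Y\equiv k\bmod Q)\le\frac1Q+\frac{2C}{\sqrt r}.
\end{equation}
The first bound is standard. The second follows by unimodality: with at most two exceptions, the mass at each point of a residue class is at most the average mass on the $Q$ consecutive integers leading from it towards the mode, and these intervals are disjoint.

\subsection{Kernels modulo primes}
We need two facts about the kernel of $L_S$ modulo all primes at once. As in Nguyen and Paquette \cite{NP}, the union bound is possible because only the prime factors of a few determinants matter.

\begin{lemma}\label{lem:rank}
There is $C_0=C_0(\eps)$ such that the following holds with $k_0=\lceil C_0\log n\rceil$. Fix a nonempty set $S$, and condition on all the edges meeting $S$. With probability at least $1-e^{-\log^2n}$, the kernel of $L_S$ modulo $\ell$ has dimension at most $k_0$ for every prime $\ell$.
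\end{lemma}
\begin{proof}
Suppose that the dimension modulo $\ell$ is $k>k_0$. Over any field, a symmetric matrix has an invertible principal submatrix whose size equals its rank. Hence there is $W\subset S^c$ with $|W|=k$ such that $\ell$ does not divide $\Delta=\det L_{S\cup W}$, while it divides all larger minors of $L_S$. For $a<b$ in $W$, border $L_{S\cup W}$ with row $a$ and column $b$. This gives
\begin{equation}\label{eq:minor}
\Delta A_{ab}+\gamma_{ab}\equiv0\pmod\ell,\qquad a<b\text{ in }W,
\end{equation}
where the integers $\Delta$ and $\gamma_{ab}$ do not depend on the edges inside $W$. Up to sign, $\gamma_{ab}$ and $\gamma_{ab}+\Delta$ are determinants whose rows have norm at most $2n$, so both are at most $(2n)^n$ in absolute value.

Fix $W$, and condition on all the edges not inside $W$. For each prime $\ell\nmid\Delta$, at most one graph on $W$ solves \eqref{eq:minor}. At most $n^4$ primes divide a nonzero number of the form $\gamma_{ab}$ or $\gamma_{ab}+\Delta$. For all the other primes, the congruences \eqref{eq:minor} are equalities in $\Z$, so together these primes contribute at most one more graph. The probability of failure is thus at most
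$$
\sum_{k>k_0}n^k(n^4+1)(1-\eps)^{k(k-1)/2},
$$
which is less than $e^{-\log^2n}$ if $C_0$ is large enough.
\end{proof}

When $L_S$ is nonsingular, the conclusion says that $K_S$ is a product of at most $k_0$ cyclic groups. We show next that kernel vectors are spread over the coordinates that can be resampled.

\begin{lemma}\label{lem:spread}
Fix $S$ with $|S|\le n/2$ and two distinct vertices $a,a'\in S$. Let $F$ be the set of vertices in $S^c$ adjacent to exactly one of $a,a'$. With overwhelming probability, for every prime $\ell$, every nonzero vector in the kernel of $L_S$ modulo $\ell$ has at least $cn/\log^2n$ nonzero coordinates in $F$.
\end{lemma}
\begin{proof}
Condition on the edges meeting $S$. By Chernoff's bound we may assume that $|F|\ge\eps n/4$. Let $m=\lceil\log^2n\rceil$, and choose at least $cn/\log^2n$ disjoint blocks $Z\subset F$ of size $2m$. It suffices to show, for a given block $Z$, that with overwhelming probability no nonzero kernel vector modulo any prime vanishes on $Z$.

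Split $Z$ into $m$ pairs, and apply Lemma \ref{lem:pair} to $S\cup Z$ and these pairs. Put $B=L_{S\cup Z}$. If a nonzero kernel vector vanishes on $Z$, its restriction $\psi$ to $(S\cup Z)^c$ is a nonzero solution of
\begin{equation}\label{eq:system}
B\psi\equiv0,\qquad\xi_1\cdot\psi\equiv\dots\equiv\xi_m\cdot\psi\equiv0\pmod\ell.
\end{equation}
By Lemma \ref{lem:rank} and Chernoff's bound, the following $\mathcal F$-measurable event has overwhelming probability: the kernel of $B$ modulo each prime has dimension at most $k_0$, and each $u\notin S\cup Z$ lies in at least $t=\lceil\eps m/2\rceil$ of the sets $F_i$. On this event $B$ is strictly diagonally dominant, so $\det B\neq0$. Only its prime factors, of which there are at most $n^2$, need to be considered.

Condition on $\mathcal F$ and fix one of these primes. Reveal the vectors $\xi_i$ one at a time, as follows. As long as $B\psi\equiv0$ and the equations revealed so far have a nonzero solution $\psi$, choose $u$ with $\psi_u\not\equiv0$, and reveal a new $\xi_i$ with $u\in F_i$. Such an index is available in each of the first $t$ steps. At most one of the two values of $\xi_i(u)$ gives $\xi_i\cdot\psi\equiv0$. Hence each step lowers the dimension of the solution space with conditional probability at least $\eps^2$. The probability that \eqref{eq:system} has a nonzero solution is therefore at most
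$$
\mathbf P\big(\mathrm{Bin}(t,\eps^2)<k_0\big)\le e^{-cm}.
$$
A union bound over the primes completes the proof.
\end{proof}

\subsection{Elements of small index}
Let $B$ be a nonsingular symmetric integer matrix of size $m\ge2$. Choose unimodular matrices $P,P'$, by a rule depending only on $B$, that put it in Smith normal form with the largest factor first:
$$
PBP'=\operatorname{diag}(s_1,\dots,s_m),\qquad s_i\ge1,\quad s_{i+1}\mid s_i.
$$
Set $D_k(B)=\prod_{i>k}s_i$. This is the greatest common divisor of the minors of $B$ of size $m-k$. Let $\alpha$ be the first row of $P$ and $\beta$ the second column of $P'$. Neither vector vanishes modulo any prime, and
\begin{equation}\label{eq:ab}
B\alpha\equiv0\pmod{s_1},\qquad B\beta\equiv0\pmod{s_2}.
\end{equation}
For $\xi\in\Z^m$, define
$$
g(B,\xi)=\gcd(s_1,\alpha\cdot\xi)\,\gcd(s_2,\beta\cdot\xi).
$$
Adding a random row and column to a singular symmetric matrix tends to lower its corank, an idea going back to Costello, Tao and Vu \cite{CTV}. The second part of the next lemma is a version of this for all prime powers at once.

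\begin{lemma}\label{lem:border}
The subgroup generated by $\xi$ in $\Z^m/B\Z^m$ has index at most $g(B,\xi)D_1(B)$. Moreover, if the integer matrix
$$
M=\begin{pmatrix}B&-\xi\\-\xi^{\top}&d\end{pmatrix}
$$
is nonsingular, then $D_k(M)\le g(B,\xi)D_{k+1}(B)$ for $1\le k<m$.
\end{lemma}
\begin{proof}
By \eqref{eq:ab}, the order of $\xi$ is at least the order of $\alpha\cdot\xi$ modulo $s_1$, which is $s_1/\gcd(s_1,\alpha\cdot\xi)$. The group has $s_1D_1(B)$ elements, so the first claim follows.

For the second, transform $M$ by $P$ and $P'$, so that its blocks become $\operatorname{diag}(s_i)$, $-P\xi$, $-\xi^\top P'$ and $d$. Denote its last index by $*$, and let $I=\{k+2,\dots,m\}$. For $i\in\{2,*\}$ and $j\in\{1,*\}$, consider the submatrix with rows $I\cup\{1,i\}$ and columns $I\cup\{2,j\}$. It has size $m+1-k$. Its row $1$ vanishes outside column $j$, and its column $2$ vanishes outside row $i$. The four resulting minors are therefore
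$$
\pm\,xy\,D_{k+1}(B),\qquad x\in\{s_1,\alpha\cdot\xi\},\quad y\in\{s_2,\beta\cdot\xi\}.
$$
Their greatest common divisor is $g(B,\xi)D_{k+1}(B)$, and $D_k(M)$ divides it.
\end{proof}

Let $\mathcal C$ be the event that $G$ is connected.

\begin{lemma}\label{lem:two}
For any two distinct vertices $a,a'$,
$$
\mathbf E\big[\log\ind(\delta_a-\delta_{a'});\,\mathcal C\big]\le C\sqrt n\log^3n.
$$
\end{lemma}
\begin{proof}
Choose distinct vertices $a_1=a,a_2,\dots,a_{k_0}$, all different from $a'$. Let
$$
S_j=\{a',a_1,\dots,a_j\},\qquad B_j=L_{S_j},\qquad\eta_j=(A_{ua_j})_{u\notin S_j}.
$$
Put $g_j=g(B_j,\eta_j)$ if $B_j$ is nonsingular, and $g_j=1$ otherwise.

On $\mathcal C$, identify $K$ with $K_{\{a'\}}$. Taking the quotient by $\delta_a-\delta_{a'}$ amounts to deleting row $a$ of $L_{\{a'\}}$, which leaves the matrix $(B_1\mid-\eta_1)$. Thus $\ind(\delta_a-\delta_{a'})$ is the index of $\langle\eta_1\rangle$ in $K_{S_1}$. For $j\ge2$, the matrix $B_{j-1}$ is $B_j$ bordered by $-\eta_j$. Repeated use of Lemma \ref{lem:border} gives
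$$
\ind(\delta_a-\delta_{a'})\le g_1D_1(B_1)\le g_1g_2D_2(B_2)\le\dots\le g_1\cdots g_{k_0}D_{k_0}(B_{k_0}).
$$
The last factor is at most $n^n$, and by Lemma \ref{lem:rank} it exceeds $1$ with probability at most $e^{-\log^2n}$. It remains to prove that
\begin{equation}\label{eq:gj}
\mathbf E\log g_j\le C\sqrt n\log^2n.
\end{equation}

Apply Lemma \ref{lem:pair} to $S_j$ and the single pair $(a_j,a')$. Conditioning on $\mathcal F$ fixes $B_j$, and hence $s_1,s_2,\alpha,\beta$. The event in Lemma \ref{lem:spread} for this pair is $\mathcal F$-measurable. Since $g_j\le n^n$, we may assume that this event holds and that $B_j$ is nonsingular.

Let $\ell^i$ be a prime power dividing $s_1$. By \eqref{eq:ab}, the vector $\alpha$ is a nonzero kernel vector of $B_j$ modulo $\ell$. So we can select an even number $r\ge cn/\log^2n$ of coordinates $u\in F$ at which $\alpha_u$ is invertible modulo $\ell^i$. Condition on the other coordinates of $\eta_j$, and apply Lemma \ref{lem:holder} to the variables $\alpha_u\eta_j(u)$ in $\Z/\ell^i\Z$. Together with \eqref{eq:bin}, this gives
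$$
\mathbf P\big(\ell^i\text{ divides }\alpha\cdot\eta_j\,\big|\,\mathcal F\big)\le\ell^{-i}+\frac{C\log n}{\sqrt n}.
$$
Multiplying by $\log\ell$ and summing over the prime powers dividing $s_1$, we obtain
$$
\mathbf E\big[\log\gcd(s_1,\alpha\cdot\eta_j)\,\big|\,\mathcal F\big]\le\sum_{\ell\mid s_1}\frac{\log\ell}{\ell-1}+\frac{C\log n}{\sqrt n}\log s_1.
$$
The sum has at most $n^2$ terms and its summand is decreasing in $\ell$, so it is $\mathcal O(\log^2n)$. Also, $\log s_1\le n\log n$. The same argument applies to $s_2$ and $\beta$, and \eqref{eq:gj} follows.
\end{proof}

We now pass from two-vertex differences to the elements $b_v$ of \eqref{eq:bv}. The idea is that two different $b_v$ have few factors in common, while $|K|$ has only so many factors to distribute among them.

\begin{lemma}\label{lem:bv}
We have $\ \sum_{v\in V}\mathbf E[\log\ind(b_v);\,\mathcal C]\le Cn^{7/4}\log^2n$.
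\end{lemma}
\begin{proof}
Work on $\mathcal C$. Let $s\le n^n$ be the exponent of $K$, choose a surjective homomorphism $\phi:K\to\Z/s\Z$, and put $\gamma(x)=\gcd(s,\phi(x))$. The quotient $K/\langle x\rangle$ maps onto $\Z/\gamma(x)\Z$, and the order of $x$ lies between $s/\gamma(x)$ and $s$. Hence, for all $x\in K$,
\begin{equation}\label{eq:gamma}
\max\big(\gamma(x),\,|K|/s\big)\le\ind(x)\le\gamma(x)\,|K|/s.
\end{equation}
Write $\gamma_v=\gamma(b_v)$. For $v\ne v'$ we have $b_v-b_{v'}=2|E|(\delta_{v'}-\delta_v)$, so
\begin{equation}\label{eq:gcd}
\gcd(\gamma_v,\gamma_{v'})\le\gamma(b_v-b_{v'})\le2|E|\,\gamma(\delta_{v'}-\delta_v)\le n^2\ind(\delta_{v'}-\delta_v).
\end{equation}
For each prime power $\ell^i$ dividing $s$, let $m(\ell^i)$ be the number of $v$ such that $\ell^i\mid\gamma_v$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Big(\sum_v\log\gamma_v\Big)^2=\Big(\sum_{\ell^i\mid s}m(\ell^i)\log\ell\Big)^2
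&\le\log s\sum_{\ell^i\mid s}m(\ell^i)^2\log\ell\\
&=\log s\sum_{v,v'}\log\gcd(\gamma_v,\gamma_{v'}).
\end{align*}
The terms with $v=v'$ are at most $n\log n$. By \eqref{eq:gcd} and Lemma \ref{lem:two}, each of the others has expectation at most $C\sqrt n\log^3n$ on $\mathcal C$. The right side thus has expectation at most $Cn^{7/2}\log^4n$ on $\mathcal C$, and therefore
$$
\sum_v\mathbf E[\log\gamma_v;\,\mathcal C]\le Cn^{7/4}\log^2n.
$$
Finally, \eqref{eq:gamma} gives $\ind(b_v)\le\gamma_v\ind(\delta_1-\delta_2)$, and one more application of Lemma \ref{lem:two} concludes the proof.
\end{proof}

\subsection{Signed stars have large order}
A \emph{signed star centered at $w$} is a vector $x\in\Z^V_0$ with $|x_u|\le1$ for all $u\neq w$. The vectors $0$ and $\pm L\delta_w$ are examples, and they vanish in $K$. Set
$$
R=e^{n/\log n}.
$$

\begin{lemma}\label{lem:star}
With overwhelming probability, $G$ is connected and, for every $w$, the only signed stars centered at $w$ that have order at most $R$ in $K$ are $0$ and $\pm L\delta_w$.
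\end{lemma}
\begin{proof}
Let $r$ be a large even constant, to be chosen at the end in terms of $\eps$. By Chernoff's bound, Lemma \ref{lem:rank} and union bounds over polynomially many sets, the following hold with overwhelming probability.
\begin{enumerate}
\item[(i)] Any two vertices have at least $\eps^2n/2$ common neighbors, and at least $\eps n/2$ vertices are adjacent to exactly one of them. In particular, $G$ is connected.
\item[(ii)] Whenever $|U|\le2r$ and $a\in U$, at least two vertices outside $U$ have $a$ as their only neighbor in $U$.
\item[(iii)] Whenever $|S|=2r$, the group $K_S$ is a product of at most $k_0$ cyclic groups.
\end{enumerate}

\emph{Step 1: there are few short lattice vectors.} We claim that (i) implies, whenever $|S|=2r$, that
\begin{equation}\label{eq:box}
\#\{y\in\Z^{S^c}:\|L_Sy\|_\infty\le r\}\le5\eps^{-2}.
\end{equation}
Let $y$ be such a vector, and let $e_u\le2r$ be the number of neighbors of $u$ in $S$. Then
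$$
(L_Sy)_u=\sum_{u'\in S^c}A_{uu'}(y_u-y_{u'})+e_uy_u.
$$
Summing over $u\in S^c$ gives $|\sum_ue_uy_u|\le rn$, while (i) gives $\sum_ue_u\ge r\eps^2n/2$. Hence $\max y\ge-2\eps^{-2}$ and $\min y\le2\eps^{-2}$.

Suppose that $y$ is not constant, and let it attain its maximum at $u^+$ and its minimum at $u^-$. In the difference $(L_Sy)_{u^+}-(L_Sy)_{u^-}$, each common neighbor in $S^c$ contributes $y_{u^+}-y_{u^-}\ge1$, and the other neighbors in $S^c$ contribute nonnegative terms. Therefore
$$
2r\ge(\eps^2n/2-2r)-8r\eps^{-2},
$$
which is false for large $n$. So $y$ is a constant of absolute value at most $2\eps^{-2}$, and \eqref{eq:box} follows.

\emph{Step 2: almost constant solutions.} Assume (i)--(iii), and suppose that a signed star $x$ centered at $w$ satisfies
\begin{equation}\label{eq:order}
Lz=\mu x,\qquad z\in\Z^V,\quad\mu\in\Z,\quad1\le\mu\le R.
\end{equation}
Take a maximal family of disjoint pairs $(a,a')$ with $z_a\neq z_{a'}$, and suppose first that it has fewer than $r$ pairs. Then $z$ is constant on the unpaired vertices. After subtracting this constant, the support $U$ of $z$ has size less than $2r$.

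For each $a\in U$, property (ii) gives $u\notin U\cup\{w\}$ with $\mu x_u=(Lz)_u=-z_a$. Hence $z=\pm\mu$ throughout $U$. Row $a$ of \eqref{eq:order} then gives $|x_a|\ge\deg a-2r>1$, so $a=w$. Thus $z\in\{0,\pm\mu\delta_w\}$ and $x\in\{0,\pm L\delta_w\}$, as required.

\emph{Step 3: all other solutions.} Suppose instead that there are $r$ disjoint pairs $(a_i,a_i')$ with $t_i:=z_{a_i}-z_{a_i'}\neq0$. A maximum point and a minimum point of $z$ have a common neighbor, so as in Step 1 we get $\max z-\min z\le2\|Lz\|_\infty\le2nR$. We may therefore assume that $0\le z\le2nR$.

Let $S$ be the union of the $r$ pairs, and use the notation of Lemma \ref{lem:pair}. The rows of \eqref{eq:order} indexed by $S^c$ give
\begin{equation}\label{eq:coset}
\sum_{i=1}^rt_i\xi_i=-\mu\,x|_{S^c}-\sum_{i=1}^rz_{a_i'}(\xi_i+\xi_i')\qquad\text{in }K_S.
\end{equation}
The values of $z$ outside $S$ no longer appear. The number of choices for the pairs, for $z|_S$, for $\mu$ and for $x$ is at most
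$$
n^{2r}\,(2nR+1)^{2r}\,R\,n3^n\le4^n.
$$

Fix one choice and condition on $\mathcal F$, which determines $K_S$ and the right side of \eqref{eq:coset}. By (i), (iii) and Step 1, it suffices to work on the following $\mathcal F$-measurable event: $K_S$ is finite and is a product of at most $k_0$ cyclic groups, the bound \eqref{eq:box} holds, and $|F_i|\ge\eps n/4$ for all $i$. By Lemma \ref{lem:holder}, the conditional probability of \eqref{eq:coset} is at most
$$
\max_i\mathbf P\big(t_i(Y_i-Y_i')=0\text{ in }K_S\,\big|\,\mathcal F\big),
$$
where $Y_i,Y_i'\in\{0,\dots,r/2\}^{S^c}$ are sums of $r/2$ copies of $\xi_i$, all conditionally independent.

At most $|t_i|^{k_0}\le(2nR)^{k_0}\le e^{2C_0n}$ elements of $K_S$ are annihilated by $t_i$. Given $Y_i'$, the vector $Y_i$ must thus lie in one of at most $e^{2C_0n}$ classes of $K_S$. By \eqref{eq:box}, each class contains at most $5\eps^{-2}$ possible values of $Y_i$. The coordinates of $Y_i$ in $F_i$ are independent binomial variables, so by \eqref{eq:bin} each value has probability at most $(C/\sqrt r)^{\eps n/4}$. Altogether, the probability that (i)--(iii) hold and a solution of this second kind exists is at most
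$$
4^n\cdot e^{2C_0n}\cdot5\eps^{-2}\cdot(C/\sqrt r)^{\eps n/4}.
$$
Here $C$ and $C_0$ do not depend on $r$. For $r$ large enough, the bound is less than $e^{-n}$.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
(1) Suppose that the event of Lemma \ref{lem:star} holds, and let $v$ satisfy $\ind(b_v)\le R$. We show that $v$ is rigid. Given $w$ and $\sigma\in\{-1,0,1\}^{V\setminus\{w\}}$, the vector
$$
x=\sum_{u\neq w}\sigma_u(\delta_w-\delta_u)
$$
is a signed star centered at $w$, and the sum in \eqref{eq:rigid} equals $x\cdot h^v$. If this is an integer, then $x$ has order at most $R$, by \eqref{eq:bv} and Lemma \ref{lem:dual}. Hence $x\in\{0,\pm L\delta_w\}$, which means that $\sigma\in\{0,\pm1_{N(w)}\}$.

By Markov's inequality and Lemma \ref{lem:bv}, the expected number of vertices that are not rigid is therefore at most
$$
ne^{-c\log^2n}+\frac1{\log R}\sum_v\mathbf E[\log\ind(b_v);\,\mathcal C]\le Cn^{3/4}\log^3n.
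$$

(2) Label the vertices of $G'$ by $V$, matching the entries of the two lists in order. Both lists begin with their only zero entry, so $v'$ receives the label $v$. The hitting times $h'$ to $v$ in $G'$ then satisfy $\|h'-h^v\|_\infty\le n^{-n}$.

Let $\tau=\det L_{\{v\}}$. This is the number of spanning trees of $G$, so $\tau\le n^{n-2}$. By \eqref{eq:bv} and Cramer's rule, $\tau h^v$ is an integer vector. Fix $w\neq v$, and let $N'(w)$ be its set of neighbors in $G'$. The number
$$
\sum_{u\in N'(w)}(h^v_w-h^v_u)
$$
is a multiple of $1/\tau$. By \eqref{eq:step} for $G'$, it is within $2n\cdot n^{-n}<1/\tau$ of the integer $|N'(w)|$, so it equals that integer. Since $v$ is rigid and $N'(w)$ is nonempty, $N'(w)=N(w)$. Every edge has an endpoint other than $v$, and so $G'=G$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:er}, \ref{cor:sbm} and \ref{cor:volt}}
\begin{proof}[Proof of Corollaries \ref{cor:er} and \ref{cor:sbm}]
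Both models satisfy Assumption \ref{ass} with $\eps=\min(p,q,1-p,1-q)$, where $q=p$ in the Erd\H{o}s--R\'enyi case. Both laws are invariant under a transitive group of permutations of $V$, so all vertices are equally likely to be rigid. By Theorem \ref{thm:main}(1), the given vertex $v$ is rigid with probability $1-\mathcal O(n^{-1/4}\log^3n)$. Theorem \ref{thm:main}(2) now gives Corollary \ref{cor:er} and part (2) of Corollary \ref{cor:sbm}.

For part (1), the set $N(w)$ solves the equation by \eqref{eq:step}. Conversely, any solution $U$ satisfies $\sum_{u\in U}(h^v_w-h^v_u)=|U|$, so $U=N(w)$ by \eqref{eq:rigid}.

For part (3), let $\rho=(1-\eps)^{n/3}$. In a connected graph, the average hitting time between adjacent vertices is at most $2|E|$, so all average hitting times are at most $n^3$. Cover $[0,n^3]^V$ by at most $(2n^3/\rho)^n$ disjoint boxes of side $\rho$, and assign each connected graph on $V$ to the box containing its vector $h^v$. Call a graph \emph{isolated} if all the graphs in its box are isomorphic to it. A box contains at most $n!$ isolated graphs, and each graph has probability at most $(1-\eps)^{n(n-1)/2}$. Hence $G$ is isolated with probability at most
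$$
n!\,(2n^3)^n\,(1-\eps)^{n(n-1)/2-n^2/3}\le e^{-cn^2}.
$$
If $G$ is connected and not isolated, some non-isomorphic graph has all its hitting times to $v$ within $\rho$ of those of $G$. Sorting the two lists does not increase their distance, and (3) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:volt}]
By Lemma \ref{lem:two} and Markov's inequality, with the stated probability the event of Lemma \ref{lem:star} holds and $\ind(\delta_a-\delta_{a'})\le R$. Let $f_w$ be the probability of hitting $a$ before $a'$, starting from $w$. The function $f$ is nonconstant and harmonic outside $\{a,a'\}$, so some multiple $y$ of $f$ solves $Ly=\delta_a-\delta_{a'}$.

Let $G'$ be a connected simple graph on $V$ with the same function $f$, and let $L'$ be its Laplacian. For $w\notin\{a,a'\}$, the signed star $x=L'\delta_w$ satisfies $x\cdot y=0$ and $x_w>0$. Lemmas \ref{lem:dual} and \ref{lem:star} give $x=L\delta_w$. Thus every vertex other than $a$ and $a'$ has the same neighbors in both graphs.
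\end{proof}

\end{document}
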